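\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Convergence of PDD-SSCA via an Exact Augmented Lagrangian and an
Envelope Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the PDD-SSCA algorithm of Liu, Yang, Quek and Zhao for two-stage
stochastic optimization with coupled non-convex constraints. Their main theorem
says that its limit points almost surely satisfy the KKT conditions, up to an
error that vanishes as the number $J$ of unrolled iterations grows. As printed,
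the theorem is false. It needs constants that are uniform in $J$, a correction
at the boundary of the domain, and a hypothesis on the other limit points. We
give a short, self-contained proof of a corrected statement for bounded
iterates. One descent inequality for a smooth merit function shows that the
limit points are stationary for the long-term problem. A comparison of function
values transfers this to the two-stage problem. The proof covers all the
original step sizes, and needs neither a feasible initial point nor a small
initial step. We give a counterexample for each of the three defects, including
one in which the algorithm cycles forever.
\end{abstract}

\section{Introduction}

This paper concerns the two-stage problem
\begin{align*}
\mathcal{P}:\ \min_{x,\,y(\cdot)}\ & \E[g_0(x,y(\xi),\xi)]\\
\text{s.t. } & \E[g_i(x,y(\xi),\xi)]\le0,\quad i=1,\dots,m,\\
& h_j(y(\xi),\xi)\le0,\quad j=1,\dots,n,\ \forall\xi .
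\end{align*}
The long-term variable $x\in\X$ is chosen before the random state $\xi$ is
seen, and the short-term variable $y(\xi)\in\Y$ afterwards.

Liu, Yang, Quek and Zhao \cite{LYQZ} attack $\mathcal P$ by primal-dual
decomposition based stochastic successive convex approximation (PDD-SSCA). They
attach multipliers $\lambda$ to the expectation constraints, compute $y(\xi)$
by $J$ iterations of a deterministic solver, and optimize over $(x,\lambda)$
using convex surrogates. Their main result \cite[Theorem 3]{LYQZ} assumes a
feasible start and a small initial step. It asserts that, almost surely, each
limit point satisfying a Slater condition and a linear independence regularity
condition (LIRC) obeys the KKT conditions of $\mathcal P$ up to an error
$O(e(J))$, where $e(J)\to0$. The related work falls into four groups.

\textbf{Successive Convex Approximation:} The proof in \cite{LYQZ} takes the
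consistency of the surrogates from \cite{Rus,YSPP}, and the stationarity of
limit points from \cite{LLK}. The latter argues in turn for asymptotic
feasibility, a vanishing lower limit of the search directions, and a vanishing
limit. To return to $\mathcal P$, \cite{LYQZ} differentiates the short-term
multipliers and KKT errors. The penalized variant in \cite{YC} also relies on
the proof in \cite{LLK}. The rates in \cite{IAR} are for deterministic
constraints.

\textbf{Nonsmooth Penalty Functions:} Choudhary et al.\ \cite{Ghost} treat
expectation constraints with a nonsmooth penalty that appears only in the
analysis. Like us, they assume bounded iterates and a constraint qualification
that covers all limit points. They also need unbiased search directions, which
PDD-SSCA does not provide, and a Sard-type condition to reach every limit
point.

\textbf{Smooth Merit Functions:} Inserting a least-squares multiplier into an
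augmented Lagrangian is an idea of Fletcher \cite{Fle}. The form used below is
essentially that of Glad and Polak \cite{GP}. Related functions have been used
for other stochastic methods \cite{NAK,CSWX,YN}, in \cite{YN} together with
moving averages. Adding the squared tracking error to a merit function is also
known; see \cite{GRW}. Our last step, from a summable descent to all limit
points, is a standard one; compare \cite{BT}.

\textbf{Envelope Theorems and Unrolling:} Testing the solution for one
parameter against the solution for another is the classical way to prove
envelope theorems \cite{MS}. We apply it to approximate stationary points. That
unrolling can create spurious stationary points is discussed in \cite{BLPV}.

Building on these ideas, the paper contributes the following.
\begin{itemize}
\item \textbf{A single descent inequality:} The LIRC defines a Lipschitz
multiplier function. In the resulting merit function the estimation errors
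enter only through their squares, which the averaging absorbs. No separate
feasibility argument and no continuity of the subproblem solutions is needed.
\item \textbf{Decomposition by comparing values:} We pass from the long-term
problem to $\mathcal P$ without differentiating any short-term multiplier or
KKT error. The function $e(J)$ is explicit.
\item \textbf{Counterexamples:} The printed theorem is false, so what we prove
is a corrected statement. Section \ref{sec:compare} lists the differences. One
of the examples also contradicts \cite[Theorem 1]{LLK}.
\end{itemize}

Section \ref{sec:form} gives the assumptions, Section \ref{sec:pdd} the
decomposition, and Section \ref{sec:alg} the main theorem. The counterexamples
are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes. The
supporting proofs are in the appendices.

\section{Problem Formulation\label{sec:form}}

\subsection{Assumptions on Problem $\mathcal P$}

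Write $z=(x,\lambda)\in\Z=\X\times\mathbb R_+^m$ and
\[
\ell(z,y,\xi)=g_0(x,y,\xi)+\sum_i\lambda_ig_i(x,y,\xi).
\]
Unless indicated otherwise, sums over $i$ run from $1$ to $m$. We use $|\cdot|$
for the Euclidean norm and put $u^+=\max(u,0)$.

The \emph{short-term subproblem} minimizes $\ell(z,\cdot,\xi)$ subject to
$h_j(\cdot,\xi)\le0$. A point $y\in\Y$ is \emph{stationary} for it if, for some
$\nu\ge0$ and all $j$,
\begin{equation}
\partial_y\ell+\sum_k\nu_k\partial_yh_k=0,\quad h_j\le0,\quad\nu_jh_j=0.
\label{eq:short}
\end{equation}
Let $y^J(z,\xi)\in\Y$ be the output of the short-term solver after $J$
iterations. The \emph{long-term problem} is
\[
\mathcal P_L^J:\ \min_{z\in\Z}F_0(z)\quad\text{s.t. }F_i(z)\le0,\ i=1,\dots,m,
\]
where $F_i(z)=\E[g_i(x,y^J(z,\xi),\xi)]$. The dependence of $F_i$ on $J$ is
suppressed, and all functions are taken to be measurable.

\begin{assumption}[From Assumptions 1 and 2 of \cite{LYQZ}]\label{as:1}\leavevmode
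\begin{enumerate}
\item $\X$ and $\Y$ are compact and convex.
\item The $g_i$ and $h_j$, and their first and second derivatives in $(x,y)$,
are uniformly bounded.
\item For each $z$, almost surely, every $y^J(\cdot,\xi)$ is differentiable at
$z$, and the distance from $y^J(z,\xi)$ to the set of stationary points tends
to zero as $J\to\infty$.
\end{enumerate}
\end{assumption}

We take $\X$ to have nonempty interior; otherwise one works in its affine hull.
Fix $\Lambda>0$ and put $\Z_\Lambda=\X\times[0,\Lambda]^m$.

\begin{assumption}[Uniform smoothness]\label{as:2}
There is a constant $L$ such that, for all $J$ and almost all $\xi$, the maps
$y^J(\cdot,\xi)$ and $\nabla F_0,\dots,\nabla F_m$ are $L$-Lipschitz on
$\Z_\Lambda$.
\end{assumption}

By dominated convergence, $\nabla F_i(z)$ is the expectation of the gradient of
$z\mapsto g_i(x,y^J(z,\xi),\xi)$.

\subsection{KKT Solution of Problem $\mathcal P$}

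\begin{defn}\label{def:kkt}
Let $z^*=(x^*,\lambda^*)\in\Z$, $y^*(\xi)=y^J(z^*,\xi)$ and
\[
p=\E[\partial_x\ell(z^*,y^*(\xi),\xi)].
\]
We call $z^*$ a \emph{KKT solution of $\mathcal P$ with errors}
$(\eta(\xi),\bar\eta)$ if:
\begin{enumerate}
\item for almost every $\xi$ there is $\nu\ge0$ such that $y^*(\xi)$ satisfies
each relation in \eqref{eq:short} to within $\eta(\xi)$;
\item $F_i(z^*)\le0$ for $i\ge1$, and $-p$ is within $\bar\eta$ of the normal
cone of $\X$ at $x^*$;
\item $|\lambda_i^*F_i(z^*)|\le\bar\eta$ for $i\ge1$.
\end{enumerate}
\end{defn}

If $x^*$ is interior to $\X$, the normal cone is $\{0\}$ and these are the
three conditions of \cite{LYQZ}.

\section{Relaxed Two-Stage Primal-Dual Decomposition\label{sec:pdd}}

A point $z^*$ is a \emph{KKT point of} $\mathcal P_L^J$ if, for some $\mu\ge0$,
\begin{equation}
\begin{gathered}
\Big(\nabla F_0(z^*)+\sum_i\mu_i\nabla F_i(z^*)\Big)\cdot(z-z^*)\ge0
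\quad\forall z\in\Z,\\
F_i(z^*)\le0,\quad\mu_iF_i(z^*)=0,\quad i=1,\dots,m.
\end{gathered}\label{eq:long}
\end{equation}
Define the $m\times m$ matrix $M(z)$ by
\[
M_{ki}(z)=\begin{cases}
\partial F_i(z)/\partial\lambda_k,&\lambda_k>0,\\
F_k(z)\,\delta_{ki},&\lambda_k=0.
\end{cases}
\]

\textbf{LIRC:} The LIRC holds at $z$ with \emph{margin} $\sigma>0$ if
$|M(z)u|\ge\sigma|u|$ for all $u$ and, for almost every $\xi$,
\begin{equation}
\Big|\sum_j\nu_j\partial_yh_j(y^J(z,\xi),\xi)\Big|\ge\sigma|\nu|
\quad\forall\nu\ge0.\label{eq:lirc}
\end{equation}
When all $\lambda_k>0$, this is a quantitative form of the LIRC of \cite{LYQZ}.

We measure the accuracy of the short-term solver by
\begin{gather*}
\mathcal R(z,y,\xi)=\sum_jh_j^++\inf_{\nu\ge0}
\frac{|\partial_y\ell+\sum_j\nu_j\partial_yh_j|+\sum_j\nu_j|h_j|}{1+|\nu|},\\
e(J,\xi)=\sup_{z\in\Z_\Lambda}\mathcal R(z,y^J(z,\xi),\xi),\quad
e(J)=\sqrt{\E\,e(J,\xi)}.
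\end{gather*}

\begin{thm}[Relaxed decomposition]\label{thm:pdd}
Under Assumptions \ref{as:1} and \ref{as:2}, $e(J,\xi)\to0$ almost surely and
$e(J)\to0$. For each $\sigma>0$ there is $C_\sigma$, independent of $J$, with
the following property. Every KKT point $z^*\in\Z_\Lambda$ of $\mathcal P_L^J$
at which the LIRC holds with margin $\sigma$ is a KKT solution of $\mathcal P$
with errors $(C_\sigma e(J,\xi),C_\sigma e(J))$.
\end{thm}

The proof is in Appendix \ref{app:pdd}.

\section{Convergence of PDD-SSCA\label{sec:alg}}

\subsection{Long-term Sub-Algorithm}

We recall Algorithm 1 of \cite{LYQZ}. Its deterministic step sizes
$\rho^t,\gamma^t\in(0,1]$ satisfy
\[
\sum_t\gamma^t=\infty,\qquad\sum_t(\rho^t)^2<\infty,\qquad\gamma^t/\rho^t\to0.
\]
Iteration $t$ draws a mini-batch of states, independently of the past. Let
$(\hat g_i^t,\hat{\mathbf g}_i^t)$ be the mini-batch mean of the value and
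gradient of $z\mapsto g_i(x,y^J(z,\xi),\xi)$ at $z^t$. For $i=0,\dots,m$, start
from $(f_i^{-1},\mathbf f_i^{-1})=0$ and put
\begin{gather*}
(f_i^t,\mathbf f_i^t)=(1-\rho^t)(f_i^{t-1},\mathbf f_i^{t-1})
+\rho^t(\hat g_i^t,\hat{\mathbf g}_i^t),\\
\bar f_i^t(z)=f_i^t+\mathbf f_i^t\cdot(z-z^t)+\tau_i|z-z^t|^2+\rho^tr_i^t(x),
\end{gather*}
where $\tau_i>0$. The term $r_i^t$ is the mini-batch mean of an optional convex
part of $g_i$, minus its tangent at $x^t$. As in \cite{LYQZ}, this part has a
bounded gradient. Thus $r_i^t$ is convex, and $r_i^t$ and $\nabla r_i^t$ are
uniformly bounded.

The point $\bar z^t$ solves
\begin{equation}
\min_{z\in\Z}\bar f_0^t(z)\quad\text{s.t. }\bar f_i^t(z)\le0,\ i=1,\dots,m,
\label{eq:sub}
\end{equation}
if this problem is feasible. Otherwise it minimizes $\max_{i\ge1}\bar f_i^t$
over $\Z$. Finally,
\[
z^{t+1}=z^t+\gamma^td^t,\qquad d^t=\bar z^t-z^t.
\]

\subsection{Convergence Analysis}

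Assumptions \ref{as:1} and \ref{as:2} are in force throughout this subsection.
Define the tracking error
\[
\Delta^t=\big(f_i^{t-1}-F_i(z^t),\ \mathbf f_i^{t-1}-\nabla F_i(z^t)\big)_{i=0}^m,
\]
and put $\eps^t=|\Delta^t|+\rho^t$.

\begin{lem}[Tracking]\label{lem:track}
On almost every sample path that stays in $\Z_\Lambda$, the sequence $d^t$ is
bounded, $\eps^t\to0$, and
\begin{equation}
|\Delta^{t+1}|^2\le(1-\rho^t)|\Delta^t|^2
+C\frac{(\gamma^t)^2}{\rho^t}|d^t|^2+\zeta^t,\label{eq:track}
\end{equation}
where $C$ is a constant and $\sum_t\zeta^t$ converges. Moreover, uniformly for
bounded $d$ with $z^t+d\in\Z$,
\begin{equation}
\begin{aligned}
\bar f_i^t(z^t+d)&=F_i(z^t)+\nabla F_i(z^t)\cdot d+\tau_i|d|^2+O(\eps^t),\\
\nabla\bar f_i^t(z^t+d)&=\nabla F_i(z^t)+2\tau_id+O(\eps^t).
\end{aligned}\label{eq:model}
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:track}. By \eqref{eq:model}, the limiting
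surrogates of \cite{LYQZ} are explicit quadratics, so the Slater condition
takes the following form.

\textbf{Slater condition:} It holds at $z^*$ if some $\hat z\in\Z$ satisfies
\[
F_i(z^*)+\nabla F_i(z^*)\cdot(\hat z-z^*)+\tau_i|\hat z-z^*|^2<0,\quad i\ge1.
\]

Call a sample path \emph{regular} if it stays in $\Z_\Lambda$ and, at each of
its limit points, the Slater condition holds and $M$ is invertible.

\begin{lem}[Descent]\label{lem:descent}
On almost every regular path, problem \eqref{eq:sub} is feasible for all large
$t$, and there are bounded multipliers $\mu^t\ge0$ such that
\begin{equation}
\begin{gathered}
\Big(\nabla\bar f_0^t(\bar z^t)+\sum_i\mu_i^t\nabla\bar f_i^t(\bar z^t)\Big)
\cdot(z-\bar z^t)\ge0\quad\forall z\in\Z,\\
\bar f_i^t(\bar z^t)\le0,\quad\mu_i^t\bar f_i^t(\bar z^t)=0,\quad i=1,\dots,m.
\end{gathered}\label{eq:subkkt}
\end{equation}
Moreover, $\sum_t\gamma^t|d^t|^2<\infty$.
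\end{lem}

The proof is in Appendix \ref{app:descent}. The main theorem now follows
quickly.

\begin{thm}[Convergence of PDD-SSCA]\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and take any $J$ and any
initial point. On almost every regular path, every limit point $z^*$ is a KKT
point of $\mathcal P_L^J$. If the LIRC holds at $z^*$ with margin $\sigma$,
then $z^*$ is a KKT solution of $\mathcal P$ with errors
$(C_\sigma e(J,\xi),C_\sigma e(J))$. These errors tend to zero as $J\to\infty$,
the first for almost every $\xi$.
\end{thm}

\begin{IEEEproof}
We claim that $z^t\to z^*$ and $d^t\to0$ along a common subsequence. If not,
there is $\delta>0$ such that $|d^t|\ge\delta$ for all large $t$ with
$|z^t-z^*|\le\delta$. By Lemma \ref{lem:descent}, we can choose a large $t_0$
with
\[
|z^{t_0}-z^*|\le\delta/2,\qquad\sum_{t\ge t_0}\gamma^t|d^t|^2\le\delta^2/2.
\]
A step taken from the ball $|z-z^*|\le\delta$ has length
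$\gamma^t|d^t|\le\gamma^t|d^t|^2/\delta$. From time $t_0$ on, such steps have
total length at most $\delta/2$, so the iterates never leave the ball. Then
$\sum_{t\ge t_0}\gamma^t\le1/2$, a contradiction.

Refine the subsequence so that $\mu^t$ converges. By \eqref{eq:model}, the limit
of \eqref{eq:subkkt} is \eqref{eq:long}. Theorem \ref{thm:pdd} gives the rest.
\end{IEEEproof}

\subsection{Comparison with the Original Statement\label{sec:compare}}

Theorem \ref{thm:main} drops two hypotheses of \cite[Theorem 3]{LYQZ}, the
feasible start and the small initial step. It makes four other changes.
\begin{enumerate}
\item \emph{Uniform constants.} An error $O(e(J))$ has content only if its
constant does not depend on $J$. We therefore state Assumption \ref{as:2} and
the margin $\sigma$, both uniform in $J$ and $\xi$. See Examples
\ref{ex:margin} and \ref{ex:smooth}.
\item \emph{The boundary.} We include the normal cone of $\X$, and we change
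the rows of the LIRC matrix for which $\lambda_k=0$. Nothing changes in the
interior of $\Z$. See Example \ref{ex:boundary}.
\item \emph{The other limit points.} We require the Slater condition and the
invertibility of $M$ at all limit points, whereas \cite{LYQZ} imposes
conditions only at $z^*$. This makes no difference if the iterates converge. In
general a hypothesis on the other limit points is necessary; see Proposition
\ref{prop:cycle}.
\item \emph{Bounded iterates.} This is implicit in \cite{LYQZ}, since the
theorem of \cite{LLK} invoked there assumes a compact domain.
\end{enumerate}
We do not claim that these are the weakest possible repairs.

\section{Counterexamples\label{sec:ex}}

Each example satisfies the hypotheses of \cite[Theorem 3]{LYQZ}, and its KKT
error does not tend to zero with $J$.\footnote{The Slater condition in
\cite{LYQZ} uses one symbol for both $z^*$ and $\hat z$. We read it as in
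\cite{LLK}, where the two are distinct. Example \ref{ex:margin} applies under
either reading.} Throughout, $r_i^t=0$, and each coordinate of $y$ ranges over
$[-2,2]$. In Examples \ref{ex:margin}--\ref{ex:boundary} there is no
randomness, $\X=[-1,1]$, and $d^t=0$ for all $t$.

\subsection{Constants That Depend on $J$}

\begin{example}[Vanishing margin]\label{ex:margin}
Let $g_0=x^2$, $g_1=y^2-1$ and $n=0$. The outputs $y^J=\lambda/(J(1+\lambda))$
tend to the stationary point $0$. Start at $(x,\lambda)=(0,1)$. There
$\nabla F_0=0$, $F_1<0$ and $\partial_\lambda F_1=1/(4J^2)\ne0$. Yet
$|\lambda F_1|\ge3/4$ for every $J$.
\end{example}

\begin{example}[Non-uniform smoothness]\label{ex:smooth}
Let $m=0$, $g_0=x+y$ and $h_1=-y$. The outputs $y^J=(1-\sin Jx)/J$ tend to the
stationary point $0$. Start at $x=0$, where $F_0'=0$. Then $p=1$ for every $J$.
\end{example}

\subsection{Boundary Points}

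Given functions $\phi_0,\dots,\phi_m$ of $(x,\xi)$, define their \emph{lift} by
$n=0$, $y\in\mathbb R^m$ and
\[
g_0=\phi_0-\tfrac12|y|^2,\quad g_i=\phi_i+y_i-\tfrac12y_i^2,\quad
y_i^J=\frac{\lambda_i}{1+\lambda_i}.
\]
Then $y^J$ is exactly stationary for every $J$. (It maximizes $\ell$, which the
assumptions of \cite{LYQZ} allow.) At $\lambda=0$ we have
$\nabla_\lambda F_0=0$, and $\nabla_\lambda F_i$ is the $i$-th unit vector. So
the LIRC of \cite{LYQZ} holds there.

\begin{example}\label{ex:boundary}
Lift $\phi_0=-x$ and $\phi_1=x$, and start at $z=0$. There $F_1=0$,
$\nabla F_0=(-1,0)$ and $\nabla F_1=(1,1)$, so the Slater condition holds.
Every feasible point of \eqref{eq:sub} has $x\le0$, and hence $d^t=0$. Yet
$p=-1$. Separately, the case $m=0$, $g_0=x$, $x^0=-1$ shows that the normal
cone of $\X$ cannot be omitted.
\end{example}

\subsection{A Cycling Example}

\begin{prop}\label{prop:cycle}
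There is a lifted problem with $m=2$, a feasible initial point, and admissible
decreasing step sizes with arbitrarily small initial $\gamma$, for which the
following has positive probability. The iterates are bounded and have a limit
point $z^*$ with $x^*$ interior to $\X$, $F_1(z^*)=F_2(z^*)<0$ and
$|p|\ge0.9$. The Slater condition and both versions of the LIRC hold at $z^*$.
\end{prop}

The proof is in Appendix \ref{app:cycle}, and Theorem \ref{thm:main} does not
depend on it. The iterates follow a closed curve. They descend along most of
it, and the noise pushes them uphill along an arc where the Slater condition
fails. Since $\lambda^t=0$ throughout, deleting $y$ and $\lambda$ gives a
counterexample to \cite[Theorem 1]{LLK}.

\section{Conclusions\label{sec:con}}

Once its statement is corrected, the convergence theorem for PDD-SSCA follows
from a tracking recursion, a descent inequality and an envelope estimate. The
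matrix $M$ is used twice. It defines the multiplier function in the descent
inequality, and it forces the long-term multiplier to be close to $\lambda^*$.
The cycling example shows that regularity of one limit point is not enough.

\appendices

\section{Proof of Theorem \ref{thm:pdd}\label{app:pdd}}

Constants in this proof depend only on $\sigma$, $L$, $\Lambda$ and the data in
Assumption \ref{as:1}.

\emph{1) The errors vanish.} The function $\mathcal R$ is bounded and Lipschitz
on $\Z_\Lambda\times\Y$, uniformly in $\xi$, because the quotients in its
definition share a Lipschitz constant. It vanishes at stationary points. So for
almost every $\xi$, the functions $z\mapsto\mathcal R(z,y^J(z,\xi),\xi)$ share
a Lipschitz constant and tend to zero on a countable dense set. They therefore
tend to zero uniformly, that is, $e(J,\xi)\to0$. Bounded convergence gives
$e(J)\to0$.

\emph{2) The short-term conditions.} Let $z\in\Z_\Lambda$ lie within a small
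constant distance of $z^*$, so that \eqref{eq:lirc} holds at $z$ with
$\sigma/2$. At $y=y^J(z,\xi)$, the quotient in $\mathcal R$ is at least
\[
\frac{\sigma|\nu|/2-|\partial_y\ell|}{1+|\nu|},
\]
which exceeds $\sigma/4$ once $|\nu|$ exceeds a constant. If
$e(J,\xi)<\sigma/4$, the infimum is thus attained at some $\nu=O(1)$. Otherwise
take $\nu=0$. In both cases $\nu=O(1)$, and \eqref{eq:short} holds to within
$O(e(J,\xi))$. For $z=z^*$ this is condition 1) of Definition \ref{def:kkt}.

\emph{3) The envelope estimate.} Let $z,z'$ be two such points, with outputs
$y,y'$. Put $\omega=e(J,\xi)+|z'-z|^2$, and omit $\xi$ from the notation. Since
$|y'-y|\le L|z'-z|$, Taylor's formula and Step 2 give
\[
\ell(z,y')-\ell(z,y)=-\sum_j\nu_j\big(h_j(y')-h_j(y)\big)+O(\omega)\ge-C\omega.
\]
By symmetry, $\ell(z',y)-\ell(z',y')\ge-C\omega$. The two left-hand sides add
up to $O(|z'-z||y'-y|)=O(\omega)$, so each of them is $O(\omega)$. Taking
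$z=z^*$ and expanding in $x$, we obtain
\[
\ell((x',\lambda^*),y')-\ell(z^*,y^*)
=\partial_x\ell(z^*,y^*)\cdot(x'-x^*)+O(\omega).
\]
The left-hand side has expectation $\Psi(z')-\Psi(z^*)$, where
$\Psi=F_0+\sum_i\lambda_i^*F_i$. Put $w=\nabla\Psi(z^*)-(p,0)$. As $\nabla\Psi$
is Lipschitz,
\[
|w\cdot(z'-z^*)|\le C\big(e(J)^2+|z'-z^*|^2\big).
\]
Now take $z'=z^*+s(u-z^*)$, where $u\in\Z_\Lambda$ is arbitrary and $s>0$ is at
most a small constant. Then
\[
|w\cdot(u-z^*)|\le C\big(e(J)^2/s+s\big).
\]
Since $e(J)$ is bounded, the infimum over such $s$ is $O(e(J))$. Since
$\Z_\Lambda$ contains a ball, $|w|=O(e(J))$.

\emph{4) The long-term conditions.} Let $\mu$ be as in \eqref{eq:long}. If
$\lambda_k^*>0$, then $\partial_{\lambda_k}(F_0+\sum_i\mu_iF_i)=0$ at $z^*$, so
the $k$-th entry of $M(z^*)(\mu-\lambda^*)$ is $-w_{\lambda_k}$. If
$\lambda_k^*=0$, that entry is $F_k(z^*)\mu_k=0$. Hence
\[
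|\mu-\lambda^*|\le|w|/\sigma=O(e(J)).
\]
It follows that, at $z^*$,
\begin{gather*}
\lambda_i^*F_i=(\lambda_i^*-\mu_i)F_i=O(e(J)),\\
p=\nabla_xF_0+\sum_i\mu_i\nabla_xF_i+O(e(J)).
\end{gather*}
Together with \eqref{eq:long}, these give conditions 2) and 3).\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:track}\label{app:track}}

While the iterates stay in $\Z_\Lambda$, the sampled values and gradients are
uniformly bounded, and so are their running averages. One averaging step
therefore changes $(f_i,\mathbf f_i)$ by $O(\rho^t)$, which gives
\eqref{eq:model}.

If $m\ge1$, either kind of update has
$\bar f_1^t(\bar z^t)\le\max_{i\ge1}\bar f_i^t(z^t)^+=O(1)$. The term
$\tau_1|d^t|^2$ then forces $d^t=O(1)$. If $m=0$, this follows from the
compactness of $\X$.

Let $n^t=(\hat g_i^t-F_i(z^t),\hat{\mathbf g}_i^t-\nabla F_i(z^t))_{i=0}^m$. It
is bounded and has mean zero given the past, which determines $\Delta^t$. By
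Assumption \ref{as:2},
\[
\Delta^{t+1}=(1-\rho^t)\Delta^t+\rho^tn^t+u^t,\qquad|u^t|\le C\gamma^t|d^t|.
\]
Square this and use $2\Delta^t\cdot u^t\le\rho^t|\Delta^t|^2+|u^t|^2/\rho^t$.
The result is \eqref{eq:track} with
\[
\zeta^t=2\rho^t\Delta^t\cdot n^t+C(\rho^t)^2.
\]
Stopped at the first exit from $\Z_\Lambda$, the series
$\sum_t\rho^t\Delta^t\cdot n^t$ is a martingale bounded in $L^2$. Such a
martingale converges almost surely, so $\sum_t\zeta^t$ converges.

Finally, let $a^t=|\Delta^t|^2+\sum_{s\ge t}\zeta^s$. By \eqref{eq:track},
\[
a^{t+1}\le(1-\rho^t)a^t+\rho^t\Big(\sum_{s\ge t}\zeta^s+C(\gamma^t/\rho^t)^2\Big).
\]
The bracket tends to zero and $\sum_t\rho^t=\infty$. Hence $\limsup a^t\le0$,
and $\Delta^t\to0$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:descent}\label{app:descent}}

Fix a regular path on which Lemma \ref{lem:track} holds. Constants may depend
on the path, and $t$ is always large.

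\emph{1) Bounded multipliers.} Suppose $z^t\to z^*$ along a subsequence, and
let $\hat z$ be a Slater point for $z^*$. By \eqref{eq:model}, there is
$\delta>0$ such that eventually $\bar f_i^t(\hat z)\le-\delta$ for $i\ge1$
along this subsequence. The convex problem \eqref{eq:sub} is then strictly
feasible, so it has multipliers $\mu^t$ satisfying \eqref{eq:subkkt}. Since
$\bar z^t$ minimizes its Lagrangian, any such multipliers obey
\[
\delta\sum_i\mu_i^t\le\bar f_0^t(\hat z)-\bar f_0^t(\bar z^t)=O(1).
\]
Every subsequence of the iterates has a convergent subsequence, so the first
assertion follows.

\emph{2) The multiplier function.} Let $A(z)\mu+b(z)$ be the vector with the
$2m$ entries
\[
\lambda_k\,\partial_{\lambda_k}\Big(F_0+\sum_i\mu_iF_i\Big)(z),\quad
\mu_kF_k(z),\qquad k=1,\dots,m.
\]
If $A(z)\mu=0$, then $M(z)\mu=0$. So $A$ has full column rank on the set of
limit points, and hence on a compact neighborhood of that set in $\Z_\Lambda$.
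This neighborhood contains all late iterates. On it, the matrix
$A^\dagger=(A^TA)^{-1}A^T$ and the function $\hat\mu=-A^\dagger b$ are bounded
and Lipschitz.

From now on we drop the index $t$ from $d,\eps,\gamma,\rho$, and evaluate
$F_i$, $\nabla F_i$, $A$, $b$ and $\hat\mu$ at $z^t$. Let $v$ be the vector in
parentheses in \eqref{eq:subkkt}. Varying $\lambda_k$ there gives
$\bar\lambda_k^tv_{\lambda_k}=0$, and we also have
$\mu_k^t\bar f_k^t(\bar z^t)=0$. By \eqref{eq:model}, these two identities give
$A\mu^t+b=O(|d|+\eps)$. Multiplying by $A^\dagger$, we find
\begin{equation}
\mu^t-\hat\mu=O(|d|+\eps).\label{eq:mu}
\end{equation}

\emph{3) The descent inequality.} For a constant $c\ge1$, to be chosen below,
consider the merit function
\begin{gather*}
W(z)=F_0(z)+\sum_i\Phi(F_i(z),\hat\mu_i(z)),\\
\Phi(\alpha,\beta)=\frac{((\beta+c\alpha)^+)^2-\beta^2}{2c}.
\end{gather*}
Constants written $C$ do not depend on $c$, while those written $C_c$ may. The
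gradient of $\Phi$ is Lipschitz, and at $(F_i,\hat\mu_i)$ its components are
\[
\pi_i=(\hat\mu_i+cF_i)^+,\qquad
\psi_i=\frac{\pi_i-\hat\mu_i}{c}=\max\Big(F_i,-\frac{\hat\mu_i}c\Big).
\]
Put $q_i=\nabla F_i\cdot d+\tau_i|d|^2$. As $\pi\ge0$ and $\hat\mu$ is
Lipschitz,
\begin{gather*}
W(z^{t+1})-W(z^t)\le\gamma S+C_c\gamma^2,\\
S=\nabla F_0\cdot d+\pi\cdot q+C|\psi||d|.
\end{gather*}
Taking $z=z^t$ in \eqref{eq:subkkt} and using \eqref{eq:model} gives
\begin{equation}
\nabla F_0\cdot d+\mu^t\cdot q\le-2\tau_0|d|^2+C\eps|d|.\label{eq:first}
\end{equation}

It remains to bound $(\pi-\mu^t)\cdot q$. Note that $\psi_i-F_i\ge0$ and
$\pi_i(\psi_i-F_i)=0$. With \eqref{eq:subkkt}, this shows that
$s_i=\bar f_i^t(\bar z^t)+\psi_i-F_i$ satisfies
\[
(\pi_i-\mu_i^t)s_i=\pi_i\bar f_i^t(\bar z^t)-\mu_i^t(\psi_i-F_i)\le0.
\]
By \eqref{eq:model}, $q=s-\psi+O(\eps)$. By \eqref{eq:mu},
$\pi-\mu^t=c\psi+O(|d|+\eps)$. Combining these facts with \eqref{eq:first},
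\[
S\le-2\tau_0|d|^2-c|\psi|^2+C|\psi||d|+C\eps\big(c|\psi|+|d|+\eps\big).
\]
Choose $c\ge C^2/\tau_0$. Then
\begin{align*}
C|\psi||d|&\le\tfrac12\tau_0|d|^2+\tfrac12c|\psi|^2,\\
C\eps(c|\psi|+|d|)&\le\tfrac12\tau_0|d|^2+\tfrac12c|\psi|^2+C_c\eps^2.
\end{align*}
Thus $S\le-\tau_0|d|^2+C_c\eps^2$, and therefore
\[
W(z^{t+1})-W(z^t)\le-\tau_0\gamma|d|^2+C_c\gamma|\Delta^t|^2+C_c\rho^2.
\]

\emph{4) Summation.} Add \eqref{eq:track} and use $\gamma/\rho\to0$. The
bounded sequence $V^t=W(z^t)+|\Delta^t|^2$ then satisfies
\[
V^{t+1}\le V^t-\tfrac12\tau_0\gamma^t|d^t|^2+\zeta^t+C_c(\rho^t)^2.
\]
Summing over $t$ gives $\sum_t\gamma^t|d^t|^2<\infty$.\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:cycle}\label{app:cycle}}

The notation introduced in this appendix is local to it.

\emph{1) Construction.} Take a smooth simple closed curve
$\Gamma\subset\mathbb R^2$ containing the segment $[-2,11]\times\{0\}$. Near
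$\Gamma$, let $r$ be the signed distance to $\Gamma$, and let $\theta$ be the
arc length of the nearest point, modulo the length of $\Gamma$. Normalize them
so that $(\theta,r)=(x_1,x_2)$ along the segment. On a thin tube
$U=\{|r|\le r_0\}$ we have $|\nabla r|=1$, $\nabla r\perp\nabla\theta$ and
$0.9\le|\nabla\theta|\le1.1$.

Choose smooth periodic functions $\chi,\beta,\psi$ of $\theta$ such that:
\begin{itemize}
\item $\chi\ge0$, and $\chi$ vanishes exactly on $[0,9]$;
\item $\beta=1$ outside $[2,7]$, and $\beta=0$ on $[3,6]$;
\item $\psi'=-1$ outside $[4,5]$.
\end{itemize}
Let $\varphi=-\kappa\chi^{10}$. For small $\kappa>0$ we have $|\varphi|\le1$
and $|\nabla\varphi|\le|\varphi|^{0.9}/4$ on $U$. Put $b=2\beta e^{-x_1}$ and
\[
\phi_0=\psi+r^2,\qquad\phi_{1,2}=\varphi+\xi\,(b\pm e^{-x_1}),
\]
with $\xi$ uniform on $\{-1,0,1\}$. Extend $\phi_0,\varphi,b$ smoothly to a
disc $\X$ containing the unit neighborhood of $U$, and take the lift.

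Use batch size one and $\tau_i=1$. Number the iterations from a large $T$, with
$\gamma^t=t^{-0.7}$, $\rho^T=1$, and $\rho^t=t^{-0.55}$ for $t>T$. Start on
$\Gamma$ with $\lambda=0$, which is feasible. Every surrogate increases with
each $\lambda_k\ge0$, so $\lambda^t=0$ for all $t$. Condition on the event that
the first sample is $0$.

Let $P,\mathbf P,A,D,\mathbf D$ be the running averages at time $t$ of
\[
\varphi,\quad\nabla\varphi,\quad\xi e^{-x_1},\quad\xi b,\quad\xi\nabla b,
\]
respectively. Below, gradients and directions refer to $x$ only, constants do
not depend on $T$, and $o(1)$ is uniform in $t$ as $T\to\infty$.

\emph{2) The noise.} For large $T$, the following hold together with positive
probability:
\begin{enumerate}
\item[(a)] $|A|,|D|,|\mathbf D|\le t^{-1/4}$ for all $t$;
\item[(b)] the sums of $t^{-0.6}A$ and of $t^{-0.7}\mathbf D_1$ over every time
interval have absolute value at most $10^{-3}$;
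\item[(c)] $\sum_t\gamma^t|A|=\infty$.
\end{enumerate}

For (a), sample $s>T$ has weight $w_s=\rho^s\prod_{s<k\le t}(1-\rho^k)$ at time
$t$. These weights increase with $s$, because $1/\rho^{s+1}-1/\rho^s\le1$.
Hence $\sum_sw_s^2\le\rho^t$. Azuma's inequality bounds the probability that a
coordinate of $A$, $D$ or $\mathbf D$ exceeds $u$ in absolute value by
$2\exp(-u^2/(C\rho^t))$. So (a) has probability $1-o(1)$.

For (b), let $Y$ be $A$ or $\mathbf D_1$. Then
\[
Y^t=n^{t+1}-(Y^{t+1}-Y^t)/\rho^{t+1},
\]
where the $n^t$ are bounded martingale differences. Multiply by $t^{-a}$, with
$a\in\{0.6,0.7\}$, and sum. The first part is uniformly small with probability
$1-o(1)$, by Doob's $L^2$ maximal inequality. The second part is $o(1)$ by
summation by parts, since $Y$ is bounded and $t^{-a}/\rho^{t+1}$ decreases to
zero.

For (c), let $t\ge2T$. The last $\lceil1/\rho^t\rceil$ weights sum to at least
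$1-1/e$, so $\E A^2\ge\rho^t/C$. The tail bound above gives
$\E A^4\le C(\rho^t)^2$. By H\"older's inequality,
$\E|A|\ge\sqrt{\rho^t}/C$. Since $\sum_t\gamma^t\sqrt{\rho^t}=\infty$, the
partial sums $S_N$ in (c) satisfy $\E S_N\to\infty$, and
$\E S_N^2\le C(\E S_N)^2$ for large $N$. The Paley--Zygmund inequality
\[
\Pr(S_N\ge\tfrac12\E S_N)\ge(\E S_N)^2/(4\E S_N^2)
\]
shows that (c) has probability at least $1/(4C)$.

Fix a path satisfying (a)--(c). Steps 3 and 4 apply as long as the iterates have
remained in $U$, and Step 5 shows that they always do.

\emph{3) The averages.} The averages $P$, $\mathbf P$ and $\mathbf f_0^t$ are
within $o(1)$ of $\varphi$, $\nabla\varphi$ and $\nabla\phi_0$ at $x^t$.
Indeed, each error starts at zero and obeys
$\delta^{t+1}\le(1-\rho^{t+1})\delta^t+C\gamma^t$. By Jensen's inequality,
$|\mathbf P|\le|P|^{0.9}/4$.

The last $t^{0.6}$ iterates lie within $O(t^{-0.1})$ of $x^t$, and all earlier
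samples have total weight $O(\exp(-t^{0.05}))$. Consequently, if a bounded
sample function vanishes on $U$ within a fixed distance of $x^t$, its running
average is $O(t^{-2})$. We call this \emph{forgetting}.

\emph{4) The direction.} The larger of the two constraint surrogates at $x^t+d$
equals
\[
P+D+(\mathbf P+\mathbf D)\cdot d+|A|\,|1-d_1|+|d|^2.
\]
With $e_1=(1,0)$, put
\[
\mathbf c=\tfrac12(|A|e_1-\mathbf P-\mathbf D),\quad
R=\sqrt{(|\mathbf c|^2-P-D-|A|)^+}.
\]
Both are small when $\kappa$ is small and $T$ is large. Complete the square on
$\{d_1<1\}$ and use convexity. For either kind of update, $d^t$ is then the
projection of $-\mathbf f_0^t/2$ onto the disc with center $\mathbf c$ and
radius $R$. Thus
\[
d^t=(1-s)\mathbf c-s\mathbf f_0^t/2,\qquad
s=\min\big(1,R/|\mathbf c+\mathbf f_0^t/2|\big),
\]
with $s=1$ if the denominator vanishes. For $\theta\notin[4,5]$ we have
$-\mathbf f_0^t=\nabla\theta-2r\nabla r+o(1)$. For small $r_0$ and $\kappa$,
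this gives
\begin{equation}
\nabla\theta\cdot d^t\ge\nabla\theta\cdot\mathbf c+R/2,\qquad\theta\notin[4,5].
\label{eq:forward}
\end{equation}

\emph{5) The iterates stay in $U$.} We have
\[
\nabla r\cdot d^t=(1-s)\nabla r\cdot\mathbf c-s\,(r+o(1)).
\]
If $\theta\in[-1,10]$, then $\varphi$ and $b$ locally depend only on $x_1$, so
$\nabla r\cdot\mathbf c=O(t^{-2})$ by forgetting. Elsewhere
$\nabla r\cdot\mathbf c=o(1)$, and $s$ is bounded away from zero because
$\varphi$ is. So whenever $|r|\ge r_0/2$, one step increases $|r|$ by at most
$O((\gamma^t)^2)$. Hence $|r|\le r_0/2+o(1)$ for all time.

\emph{6) The iterates advance.} First let $\theta\in[1,8]$. By forgetting, $P$
and $\mathbf P$ are $O(t^{-2})$. If $\theta\in[4,5]$, so are $D$ and
$\mathbf D$, and then $R=O(t^{-1})$ because $A^2/4\le|A|$. Using this on
$[4,5]$ and \eqref{eq:forward} elsewhere, we get
\begin{equation}
\nabla\theta\cdot d^t\ge\tfrac12|A|-\tfrac12\mathbf D_1-O(t^{-1}).
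\label{eq:zoneA}
\end{equation}

Next let $\theta\notin(1.5,7.5)$. By forgetting, $D=2A+O(t^{-2})$ and
$\mathbf D=-2Ae_1+O(t^{-2})$. So \eqref{eq:forward} gives
$\nabla\theta\cdot d^t\ge Q-3|A|-O(t^{-1})$, where
\[
Q=\tfrac12\sqrt{(|P|-2A-|A|)^+}-\tfrac14|P|^{0.9}.
\]
Note that $|P|^{0.9}\le\sqrt{|P|}$. There are three cases.
\begin{itemize}
\item If $A\le0$, then $Q\ge\frac14\sqrt{|A|}\ge\frac14t^{1/8}|A|$ by (a).
\item If $0<4A\le|P|$, then $Q\ge0$.
\item If $4A>|P|$, then $Q\ge-A^{0.9}\ge-t^{0.1}A-t^{-0.9}$.
\end{itemize}
In every case, for large $T$,
\begin{equation}
\nabla\theta\cdot d^t\ge|A|-5t^{0.1}A-O(t^{-0.9}).\label{eq:zoneB}
\end{equation}

One step changes $\theta$ by $\gamma^t\nabla\theta\cdot d^t+O((\gamma^t)^2)$.
Consider a time interval spent within one of the two ranges above. By
\eqref{eq:zoneA}, \eqref{eq:zoneB} and (b), $\theta$ increases over it by at
least
\[
\tfrac12\sum\gamma^t|A|-0.01.
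\]
Every value of $\theta$ is the center of an arc of radius $1/4$ contained in
one of the two ranges. Starting from the center, $\theta$ cannot leave this arc
backwards, and by (c) it must leave it forwards. So the iterates go around
$\Gamma$ infinitely often.

The steps tend to zero, so some limit point $(x^*,0)$ has $\theta=-1$. There
$F_1=F_2=\varphi(x^*)<0$, which gives the Slater condition and the
invertibility of $M$. The LIRC of \cite{LYQZ} holds because the problem is a
lift. Finally, $|p|=|\nabla\phi_0(x^*)|\ge0.9$.\hfill\IEEEQED

\end{document}
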